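# A Short Proof of Asymptotic Unbiasedness for the Spacing Estimator of Quantile Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heidergott and Volk-Makarewicz estimate the sensitivity of a quantile $q$ from one spacing of an ordered i.i.d. sample, weighted by the parameter derivative $F'_\theta$ of the distribution function. We give a short proof of their main theorem, under their assumptions. If the second moment is finite, the density $f_\theta$ is regular and positive near $q$, and $F'_\theta$ is bounded and continuous, then the mean of the estimator tends to $-F'_\theta(q)/f_\theta(q)$. This is the quantile sensitivity whenever the implicit differentiation formula applies, which they take as given. The proof uses a symmetry argument and the inequalities of Hoeffding and Cauchy–Schwarz. It needs no limit theorem for order statistics and no uniform integrability.

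## 1 Introduction

Let $Z$ be a real random variable with distribution function $F_\theta$ and density $f_\theta$, where $\theta$ ranges over an open interval. For $\alpha\in(0,1)$, its $\alpha$-quantile is

$$q_\alpha(\theta)=\sup\{y:F_\theta(y)\le\alpha\}.$$

Service guarantees and value at risk are expressed through such quantiles, so one wants to estimate $q'_\alpha(\theta)$ by simulation. Heidergott and Volk-Makarewicz [5, 6] proposed an estimator that requires no differentiation of sample paths. Their main theorem, Theorem 4.1 of [5], identifies the limit of its mean under moment and regularity conditions, recalled below as (A1)–(A4). This paper gives a simpler proof of that theorem.

Section 2 presents the estimator and the idea of the proof, and Section 3 reviews earlier work. The complete proof is in Section 4.1. The rest of the paper, which the proof does not use, discusses consequences and the role of the assumptions.

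## 2 Quantile Sensitivity Analysis

Write $F'_\theta(x)=\partial_\theta F_\theta(x)$. Implicit differentiation of $F_\theta(q_\alpha(\theta))=\alpha$ gives

$$q'_\alpha(\theta)=-\frac{F'_\theta(q_\alpha(\theta))}{f_\theta(q_\alpha(\theta))}.\tag{1}$$

This is equation (4) of [5]. There it is part of the setting, before any assumptions are listed, and we treat it in the same way. Section 5 gives conditions under which it holds.

Let $Z_{1:m}<\dots<Z_{m:m}$ be the order statistics of $m$ independent copies of $Z$. Take $m>1/\alpha$, so that $r=\lceil\alpha m\rceil\ge2$. The estimator is

$$d_m=-m\,(Z_{r:m}-Z_{r-1:m})\,F'_\theta(Z_{r:m}).\tag{2}$$

The idea is to compare $d_m$ directly with a constant multiple of the *probability* of the interval $(Z_{r-1:m},Z_{r:m})$. By symmetry, this probability has mean exactly $1/(m+1)$. When the interval lies near the quantile, the error is a small fraction of that probability. The remaining event is exponentially rare, so a crude bound on the error suffices.

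The contributions are as follows.

- We prove Theorem 4.1 of [5] under (A1)–(A4), without any of the lemmas of [5].
- The proof controls the samples whose central order statistics are far from the quantile. These are not accounted for in the argument of [5].

## 3 Discussion of the Literature

Hong [8] estimates quantile sensitivities by differentiating sample paths, and Peng, Fu, Glynn and Hu [10] give a unified asymptotic analysis of several later estimators. The use of spacings to estimate the reciprocal of a density goes back to Siddiqui [14] and to Bloch and Gastwirth [2]. Pyke [11] gives the exponential limit law of a central spacing. Nagaraja, Bharath and Zhang [9] obtain joint limit laws for adjacent spacings when the density is positive and continuous at the quantile. These limit laws do not by themselves imply convergence of means.

The closest work is [5], which contains the only earlier proof of the theorem that we have seen. All numbering refers to that text; we have not compared the proof in the journal version [6]. The proof in [5] starts from an almost sure rate for sample quantiles [13] and computes the limits of the first two moments of the spacing. It combines these with Pyke's limit law to obtain uniform integrability, and concludes by Slutsky's theorem. The proof below needs none of these steps.

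There is also a gap in that argument. Display (12) of [5] uses a bound that holds almost surely beyond a random index as if it held for every sample of a fixed size. The exceptional samples cannot be ignored, as Remark 4.3 shows.

Our ingredients are classical. Comparison with uniform spacings appears in [5, 9, 11], and the mean of a uniform spacing is a textbook fact [3]. Discarding the complement of a neighbourhood of the quantile by an exponential bound is a standard device for moments of order statistics; see [1, 12]. What we add is the observation that this device, applied once to the difference (3) below, proves the whole theorem.

## 4 Statistical Analysis

### 4.1 Main Analysis

Fix $\theta$ and $\alpha$, and write $q=q_\alpha(\theta)$. The assumptions are those of [5].

**(A1)** *The variables $Z_1,\dots,Z_m$ are i.i.d. with values in $S\subset\mathbb R$, density $f_\theta$ and finite second moment.*

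**(A2)** *On some open neighbourhood of $q$, the density $f_\theta$ is continuous, is bounded away from zero, and has a bounded derivative in $x$.*

**(A3)** *The derivative $F'_\theta(x)$ exists and is continuous in $x$.*

**(A4)** *The constant $K=\sup_{x\in S}|F'_\theta(x)|$ is finite.*

We quote one standard inequality.

**Lemma 4.1 (Hoeffding [7])** *If $N$ is binomial with parameters $m$ and $p$, and $\eta>0$, then each of $\mathbb P(N\ge m(p+\eta))$ and $\mathbb P(N\le m(p-\eta))$ is at most $e^{-2\eta^2m}$.*

**Theorem 4.1** *Under* (A1)–(A4),

$$\lim_{m\to\infty}\mathbb E[d_m]=-\frac{F'_\theta(q)}{f_\theta(q)}.$$

*Thus, with the sensitivity given by* (1) *as in* [5], *$\mathbb E[d_m]\to q'_\alpha(\theta)$.*

**Proof:** Write $F=F_\theta$, $f=f_\theta$, $g=F'_\theta$ and $c=g(q)/f(q)$. Let $X=Z_{r-1:m}$, $Y=Z_{r:m}$ and $V=F(Y)-F(X)$. Then $d_m=-cmV-mR$, where

$$R=(Y-X)g(Y)-cV=\int_X^Y\big(g(Y)-cf(x)\big)\,dx.\tag{3}$$

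The mean of $V$ is the probability that one further independent copy of $Z$ falls in $(X,Y)$, that is, has rank $r$ among all $m+1$ points. By symmetry, $\mathbb E[V]=1/(m+1)$. It therefore suffices to show that $m\,\mathbb E|R|\to0$.

Fix $\varepsilon>0$. The ratio $g(y)/f(x)$ is continuous at $(q,q)$, so there are $a<q<b$ such that $f>0$ on $[a,b]$ and

$$|g(y)-cf(x)|\le\varepsilon f(x)\qquad\text{for all }x,y\in[a,b].$$

By (3), $|R|\le\varepsilon V$ on the event $A=\{a<X,\ Y\le b\}$.

Since $F(a)<\alpha<F(b)$, the number $\eta=\frac12\min\{\alpha-F(a),\,F(b)-\alpha\}$ is positive. Let $m\ge1/\eta$. If $X\le a$, the number of observations in $(-\infty,a]$ is at least $r-1\ge m(F(a)+\eta)$. If $Y>b$, the number in $(-\infty,b]$ is at most $r-1\le m(F(b)-\eta)$. Lemma 4.1 gives $\mathbb P(A^c)\le2e^{-2\eta^2m}$.

Finally, $|R|\le K\sum_{i=1}^m|Z_i|+|c|$. Hence $\|R\|_2\le Cm$, where $C=K\|Z_1\|_2+|c|<\infty$ and $\|\cdot\|_2$ is the $L^2$ norm. By the Cauchy–Schwarz inequality,

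$$m\,\mathbb E|R|\le\varepsilon m\,\mathbb E[V]+m\,\|R\|_2\,\mathbb P(A^c)^{1/2}\le\varepsilon+\sqrt2\,C\,m^2e^{-\eta^2m}.$$

Letting $m\to\infty$ and then $\varepsilon\to0$ completes the proof. □

### 4.2 Extensions

The proof does not use the derivative bound in (A2), and it uses continuity of $f$ and $g$ only at $q$. We keep its notation in the following remarks.

**Remark 4.1** The limit law and uniform integrability, which are inputs in [5], now follow as consequences. Under (A1)–(A4) we have shown that $\mathbb E|d_m+cmV|\to0$. As a uniform spacing, $V$ satisfies $\mathbb P(V>t)=(1-t)^m$ for $0\le t\le 1$; see [3]. So $mV$ is uniformly integrable and converges in law to an exponential variable $\mathcal E$ with mean one. Hence $d_m$ is uniformly integrable and converges in law to $-c\,\mathcal E$.

**Remark 4.2** Suppose in addition that $F'_\theta=c_\theta(F^+_\theta-F^-_\theta)$ for distribution functions $F^\pm_\theta$. Let $Z^\pm$ have these distributions and be independent of the sample. The re-simulation estimator in equation (8) of [5] is

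$$-mc_\theta(Y-X)\big(1\{Z^+\le Y\}-1\{Z^-\le Y\}\big).$$

Its conditional mean given the sample is $d_m$, so its mean has the same limit.

**Remark 4.3** Some tail condition is necessary. Let $G(x)=1-1/\ln x$ for $x\ge e$, and consider $F_\theta=G^\theta$ at $\theta=1$. Then (A2)–(A4) hold, and $|g(y)|\ge1/(2\ln y)$ for $y\ge e^2$. Fix $m$ and let $t$ be large. With probability at least $(2\ln t)^{-m}$, exactly $r-1$ observations are at most $e^2$ and the others exceed $t$. On this event $|d_m|\ge\sqrt t$. Letting $t\to\infty$ gives $\mathbb E|d_m|=\infty$.

**Remark 4.4** We claim no rate of convergence. Theorem 4.2 of [5] separately states a bias of order $1/m$, but this does not follow from (A1)–(A4). Take $\alpha=1/2$ and $F_\theta(x)=x-\theta\min(x,1-x)$ on $[0,1]$, for $|\theta|<1$. At $\theta=0$ the sample is uniform and $q'_\alpha(0)=1/2$. Since $\mathbb E[Y-X\mid Y]=Y/r$ and $Y$ is $\mathrm{Beta}(r,m-r+1)$,

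$$\mathbb E[d_m]=\frac m{m+1}\Big(\frac12-\mathbb E\big|W-\tfrac12\big|\Big),\qquad W\sim\mathrm{Beta}(r+1,m-r+1).$$

As $\sqrt m\,(W-\frac12)$ has a nondegenerate normal limit, the absolute bias is at least of order $m^{-1/2}$.

## 5 Distributional Differentiation

For completeness we justify formula (1). Condition (a) below is what the chain rule in [5] presupposes. It holds, for instance, when (A2) holds and $F'_\theta(x)$ is jointly continuous. Condition (b) follows from the $\mathcal B^b$-differentiability used in the applications of [5]. Let $\mu_\theta$ be the law of $Z$.

**Lemma 5.1** *Suppose that every law in the family has a density, that* (A2) *holds, and that either*

*(a) the map $(\theta',x)\mapsto F_{\theta'}(x)$ is differentiable at $(\theta,q)$, or*

*(b) the map $\theta'\mapsto\mu_{\theta'}(B)$ is differentiable at $\theta$ for every Borel set $B$.*

*Then $q_\alpha$ is differentiable at $\theta$ and* (1) *holds.*

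**Proof:** We first show that, for each fixed $t$,

$$F_{\theta+h}(q+th)=\alpha+h\big(g(q)+tf(q)\big)+o(h)\qquad(h\to0).\tag{4}$$

Under (a) this is immediate. Under (b), take nonzero $h_n\to0$ and set $\nu_n=(\mu_{\theta+h_n}-\mu_\theta)/h_n$. These finite signed measures converge on every Borel set and are absolutely continuous with respect to the standard normal law $\lambda$. The Vitali–Hahn–Saks theorem [4, Section III.7] states that in this situation $\sup_n|\nu_n(B)|\to0$ as $\lambda(B)\to0$. Hence $\nu_n((-\infty,q+th_n])\to g(q)$. Since $F_\theta(q+th)=\alpha+thf(q)+o(h)$, we obtain (4).

Now take $t=-c\pm\varepsilon$ in (4). For small $h\ne0$, the two values lie strictly on opposite sides of $\alpha$. By monotonicity, $q_\alpha(\theta+h)$ lies between the two points $q+(-c\pm\varepsilon)h$. As $\varepsilon>0$ is arbitrary, $q'_\alpha(\theta)=-c$. □

**Example 5.1** Formula (1) must be part of the setting, here as in [5], because (A1)–(A4) alone do not imply it. Let $\Phi$ be the standard normal distribution function, and put $F_0=\Phi$ and

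$$F_\theta(x)=\Phi\Big(x-\theta+\frac{\theta^2x}{\theta^2+x^2}\Big),\qquad\theta\ne0.$$

The argument of $\Phi$ has $x$-derivative at least $7/8$, so these are distribution functions. At $\theta=0$ we have $F'_0=-f_0$, so (A1)–(A4) hold and the right side of (1) equals $1$. However, the median is $\tau\theta$, where $\tau<1$ solves $\tau+\tau/(1+\tau^2)=1$.

## Conclusion

Under (A1)–(A4), the spacing estimator differs by a term that vanishes in $L^1$ from a constant multiple of a rescaled uniform spacing, whose mean is known exactly. This gives the main theorem of Heidergott and Volk-Makarewicz with one split of an expectation. A bias of order $1/m$ would require stronger assumptions.
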